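# Repeated Vote Delegation with Misbehaving Agents: Recall and the Cost of Patience

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a sequence of $T$ binary collective decisions. A ballot costs a well-behaving agent $c<1$, and a share $\beta<1/2$ of the agents, chosen before play starts, misbehaves. There are no payments, and the mechanism never observes which alternative was good. We obtain three results.

First, suppose that the electorate is large and well-behaving agents are sufficiently impatient (for $c\le 1/2$, a discount factor of at most $1/5$ is enough). Then delegation with recall by a small committee yields $O(\log T)$ bad decisions in expectation. This holds in every equilibrium, however the misbehaving agents coordinate and react to past play. Second, if types are drawn independently, no mechanism with a fully public record improves on the order $\log T$, for any discount factor below one.

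Third, without discounting and in a large electorate, an uncertain number of misbehaving agents who never vote forces a constant fraction of bad decisions, in every equilibrium of every mechanism. If one strategy profile must be an equilibrium against all attacks up to a given size that do not react to past play, we determine the optimal long-run fraction exactly. In large electorates it tends to $\frac12\big(1-(1-\beta)^c\big)$.

## 1 Introduction

We ask whether an electorate that finds voting costly can govern itself over time in the presence of a determined minority. The question arises in blockchain governance and in liquid democracy, where the same people face many decisions and delegates keep their mandates from one decision to the next.

For a single decision, Gersbach, Mamageishvili and Schneider (2021) give a negative answer. Once the number of misbehaving voters passes a threshold of order $1/c^2$, they win a large election with certainty, both under conventional voting and under random delegation. The threshold does not grow with the electorate, so a negligible share of the agents is enough.

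The same authors warn that several rounds bring a new danger. In their "$t$-period attack", a misbehaving voter gives up influence today in exchange for control at a chosen future date. Their analysis is confined to one round. A mechanism that learns whom to trust faces a similar danger, since misbehaving agents can build a perfect record before they strike. Someone has to watch the trusted agents, and raising an alarm is again a costly vote. We show that whether time helps the majority depends on its patience.

*Set-up and Results*

There are $T$ rounds. In each of them the agents know which alternative is good, while the mechanism does not. A mechanism may use delegation, lotteries, committees and several stages, but no payments. The set of misbehaving agents is fixed in advance. They may collude, imitate well-behaving agents, abstain, and commit to threats.

Our first result is a mechanism, *delegation with recall*. One delegate proposes, and a committee of size $O(\log T)$ is sometimes allowed to challenge her. A challenge reverses the proposal and removes both the delegate and one challenger. If agents are sufficiently impatient, the expected number of bad decisions is $O(\log T)$ in every equilibrium (Theorem 1). Thus the failure rate vanishes at a fixed cost of voting, against any share $\beta<1/2$.

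Second, this order is optimal among mechanisms with a fully public record, when types are drawn independently (Theorem 2). The lower bound holds for every discount factor below one and allows arbitrary messages and mixed strategies.

Third, patience destroys the positive result. Without discounting, there is an attack on a large electorate under which every equilibrium of every mechanism fails in a constant fraction of the rounds (Theorem 3). A patient agent who is supposed to do the voting can pass for a misbehaving one and leave the work to others. If incentives must hold against all non-reactive attacks by at most $f$ of $N\ge 2f+3$ agents, the optimal long-run failure rate is exactly
$$\frac12\Big(1-\prod_{j=N-f+1}^{N}\Big(1-\frac cj\Big)\Big)$$
(Theorem 4).

For intermediate discount factors we prove less. There we obtain $O(\log T)$ only for a restricted class of attacks and in one equilibrium (Corollary 1).

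*Applications*

For governance with short-sighted stakeholders, Theorem 1 shows that long-run security requires neither high turnout nor rewards. About one ballot per decision is enough, and waiting to strike does not help the attacker beyond the logarithmic bound. For patient stakeholders, Theorem 3 shows that no design of the voting procedure alone is enough, which gives a reason to pay delegates.

Section 2 reviews earlier work and Section 3 sets out the model. Section 4 analyzes delegation with recall, Section 5 turns to patient agents, and Section 6 lists open questions. Appendix A contains all proofs.

## 2 Related Literature

The strategic theory of costly voting goes back to Palfrey and Rosenthal (1983) and Ledyard (1984). Gersbach, Mamageishvili and Tejada (2021) study turnout when one alternative has a head start. Bognar, Börgers and Meyer-ter-Vehn (2015) design an optimal sequential procedure in which abstention counts for a default, a device that we also use. Gershkov and Szentes (2009) design procedures for costly information. These papers concern one decision.

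Rational and faulty agents are combined by Eliaz (2002) and Aiyer et al. (2005). For blockchains, Amoussou-Guenou et al. (2024) obtain verification by making committee members pivotal. Reynouard, Laraki and Gorelkina (2024) observe that this needs exact knowledge of the number of adversaries, and use fines and forced errors instead. Beccuti and Schneider (2026) study rewards for delegates. We know of no earlier mechanism without payments whose failure rate vanishes, at a fixed voting cost and in every equilibrium, against a colluding constant share of the electorate.

The parts of our mechanism are known. Removing both parties to a dispute is the player elimination of Hirt, Maurer and Przydatek (2000). Proposals that stand unless challenged are used, with deposits, by Kalodner et al. (2018). The challengers face the volunteer's dilemma of Diekmann (1985). Our contribution is to make these parts work in every equilibrium without money.

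Theorem 2 uses a change of measure in the manner of Lai and Robbins (1985). It also uses an influence bound related to those of Al-Najjar and Smorodinsky (2000) and O'Donnell and Servedio (2007).

Closest to Section 5 are the anti-folk theorems of Sugaya and Wolitzky (2020, 2023). Inequality (9) below uses their idea that a rational player can imitate one more commitment type. In their public-good setting, the average contribution vanishes as the population grows. That alone would be harmless here, since one ballot per round suffices for perfect decisions. Theorems 3 and 4 bound the quality of the decisions themselves, over all mechanisms, and Theorem 4 attains its bound.

## 3 Model

There are $N$ agents and $T$ rounds. At the start of round $t$, a state $\theta_t\in\{A,B\}$ is drawn uniformly and independently of the past. All agents observe it. The round ends with a decision in $\{A,B\}$, which is *good* if it equals $\theta_t$ and *bad* otherwise.

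A *mechanism* is a finite extensive game form with perfect recall, divided into rounds. Its moves and decisions depend on earlier actions and chance moves, but not directly on the states. Whenever an agent moves, exactly one action is *passive* and free. (Two free actions would amount to a free vote.) The mechanism may treat passivity as abstention, as delegation or as consent. Every other action is a *vote*. It uses one or more ballots, each costing $c\in(0,1)$, and may carry a message.

A mechanism is *transparent* if it consists of stages, each a chance move or a simultaneous move of some agents, and every move is published before the next stage.

An *attack* draws a set of misbehaving agents before play starts. An adversary then controls them jointly and at no cost, using all that they observe and its own randomness. The attack has *size at most $f$* if the set never has more than $f$ members. It has *strength $\beta$* if either its size is at most $\beta N$, or each agent misbehaves independently with probability $\beta$. Unlike Gersbach, Mamageishvili and Schneider (2021), we fix the total population, let misbehaving agents abstain, and allow their number to be uncertain.

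A well-behaving agent knows her own type and the description of the attack, but not its random draws. With discount factor $\delta\in[0,1]$ and the convention $0^0=1$, her loss from round $t$ on is
$$\sum_{t'=t}^{T}\delta^{t'-t}\Big(\mathbf 1\{\text{decision } t' \text{ is bad}\}+c\cdot\#\{\text{her ballots in round } t'\}\Big).$$

A profile $\sigma$ specifies a behavior strategy for each agent in case she is well-behaving. It is an *equilibrium* against an attack if each well-behaving agent's continuation strategy minimizes her expected loss at every information set reached with positive probability. For $\delta>0$ this is Bayesian Nash equilibrium. We impose no symmetry and no refinement.

Throughout, $F$ is the expected number of bad decisions, counted without discounting.

## 4 Delegation with Recall

### 4.1 Main Result

For $\delta<1$, let $\Delta=\delta/(1-\delta)$. We call the agents *sufficiently impatient* if there is an integer $\ell\ge1$ with
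$$\Delta<\ell c<1-\Delta. \tag{1}$$
This holds for every $c$ if $\delta=0$, and for every $c\le1/2$ if $\delta\le1/5$. Put $\eta=1-\ell c-\Delta>0$.

The mechanism draws an ordered committee of $k$ agents uniformly at random. The first remaining member is the delegate. Each round runs as follows.

1. The delegate publicly proposes $A$ by staying passive, or $B$ by casting one ballot.
2. With probability $\eta/3$, the proposal is then publicly put under review. In a review, the other members decide simultaneously whether to challenge it. A challenge uses $\ell$ ballots.
3. Without a challenge, the proposal is adopted. Otherwise the other alternative is adopted, and the delegate and the first challenger in the order leave the committee.

If the committee is empty, $A$ is adopted. All moves are published, so the mechanism is transparent.

**Theorem 1.** *Assume (1). Let $\beta<1/2$, $\gamma=1/2-\beta$, $T\ge2$ and $k=\lceil2\gamma^{-2}\ln T\rceil\le N$. Under delegation with recall, every equilibrium against every attack of strength $\beta$ satisfies*
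$$F\le\frac{2k}{\gamma\eta^2}+1.$$
*For attacks of size at most $\beta N$, the choice $k=N$ gives $F\le 2N/(\gamma\eta^2)$ for all $N$ and $T$.*

**Proof.** In Appendix A.

Reviews are rare enough that a well-behaving delegate cannot rely on being corrected. A challenge is expensive enough that no threat makes a well-behaving member challenge a good proposal. Hence each challenge costs the adversary a member, whenever it occurs. A challenge is also cheap enough that a reviewed bad proposal is challenged with probability bounded away from zero, although members free-ride on each other.

In total, well-behaving agents cast at most $T+\ell k^2/2$ ballots. The second bound in the theorem shows that, for a fixed electorate, the expected number of bad decisions can be bounded independently of the horizon.

Impatience can be replaced by a restriction on the attack. Take $R$ fixed disjoint committees, and let committee $j$ run the mechanism in the rounds congruent to $j$ modulo $R$. Call an attack *separable* if agents misbehave independently with probability $\beta$ and each committee faces its own independent adversary, who sees only that committee's types and rounds.

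**Corollary 1.** *Let $\delta<1$. Choose $R$ so that the discount factor $\delta^R$ satisfies (1), and let $\eta$ be the corresponding value. Let $\beta,\gamma,T,k$ be as in Theorem 1, with $Rk\le N$. Against every separable attack there is an equilibrium with $F\le R\big(2k/(\gamma\eta^2)+1\big)$.*

**Proof.** In Appendix A.

### 4.2 Optimality

The *mirror attack* on a profile $\sigma$ treats the agents independently. With probability $\beta/2$, an agent misbehaves by never voting. With probability $\beta/2$, she misbehaves by following her strategy in $\sigma$ as if every state were reversed. This attack has strength $\beta$ and needs no communication.

**Theorem 2.** *For $c\in(0,1)$, $\beta\in(0,1/2)$ and $\delta\in[0,1)$, there is $\alpha=\alpha(c,\beta,\delta)>0$ with the following property. In every transparent mechanism, for all $N$ and all $T\ge2$, some profile is an equilibrium against its mirror attack, and every such profile has*
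$$F\ge\alpha\ln T.$$

**Proof.** In Appendix A.

Under (1), the best guarantee of a transparent mechanism against attacks of strength $\beta$ in a large electorate is therefore $\Theta(\log T)$. The constants in the two bounds are far apart, and we have not optimized them.

The reason for the logarithm is as follows. A mechanism must almost exclude the possibility that the agents it follows are all reversing the truth, since this would spoil all $T$ rounds. Each agent supplies a bounded amount of evidence, so order $\log T$ agents must be consulted. An agent's silence is evidence only if dissent would have been worth its cost. Dissent must therefore carry power, and misbehaving agents use that power.

## 5 Comparison with Patient Agents

### 5.1 An Impossibility Result

A patient delegate compares one bad decision with the cost of serving for a long time, and may prefer to be recalled. No other mechanism avoids this problem, whether it is transparent or not. Call an attack *silent* if misbehaving agents never vote.

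**Theorem 3.** *Let $1\le f<N/2$, $\beta=f/N$ and $\lambda=2\ln\big(4/(c\beta)\big)$, and assume $f\ge\lambda$. There is a silent attack of size at most $f$ such that, for every $\delta\in[0,1]$, every equilibrium of every mechanism against it satisfies*
$$F\ge\frac{c\beta}{24\lambda}\sum_{t=1}^{T}\delta^{t-1}.$$

**Proof.** In Appendix A.

For fixed $c$ and $\beta$, the condition $f\ge\lambda$ holds in large electorates. With $\delta=1$, the number of bad decisions is linear in $T$, under the same equilibrium concept as in Theorem 1. With $T=1$, the theorem says that a larger electorate cannot make a single decision arbitrarily safe. Repetition and discounting are thus both needed for a vanishing failure rate.

### 5.2 The Exact Failure Rate

A protocol designer may want one recommended profile that is an equilibrium whatever the agents believe about the attack. For non-reactive attacks, we can determine the price of this requirement.

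Call an attack *scripted* if the action of each misbehaving agent depends only on the round, the set of actions offered to her, the states so far and the adversary's own random draws. Silent attacks are scripted. So are always choosing the bad alternative, and choosing the good one until a jointly chosen date.

**Theorem 4.** *Let $\delta=1$, $N\ge2f+3$ and $\rho=\prod_{j=N-f+1}^{N}(1-c/j)$.*

*(i) In any mechanism, if a profile is an equilibrium against every silent attack of size at most $f$, then one of these attacks yields $F\ge\frac{1-\rho}{2}\,T$.*

*(ii) For all sufficiently large $T$, there is a transparent mechanism with a profile that is an equilibrium against every scripted attack of size at most $f$. Under this profile, every attack of size at most $f$ yields $F\le\frac{1-\rho}{2}\,T+O(N^3\sqrt T)$.*

**Proof.** In Appendix A.

The mechanism in (ii) shares the work among a roster of delegates. When an agent drops off the roster, more decisions are left to the default, and the increase exactly offsets the work she saves.

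The optimal rate as $T\to\infty$ is $(1-\rho)/2$. A single misbehaving agent already forces the rate $c/(2N)$. If $N\to\infty$ and $f/N\to\beta$, the rate tends to
$$\frac{1-(1-\beta)^c}{2}.$$
For $c=0.14$ and $\beta=1/3$, about $2.8\%$ of all decisions are lost.

## 6 Conclusion

With sufficiently impatient agents, delegation with recall holds any share $\beta<1/2$ of misbehaving agents to logarithmically many bad decisions, and no transparent mechanism has a guarantee of smaller order. Without discounting, a constant fraction of the decisions is lost under every mechanism.

Three questions remain open. We do not know the optimal order when $\delta<1$ violates (1) and the adversary can retaliate freely. We do not know whether secret moves can remove the logarithm while keeping the guarantee for all equilibria and attacks. Finally, our types are fixed over time, whereas an adversary who can corrupt committee members after their selection would call for a different design.

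## A Proofs

We use the following standard facts.

- Let $b$ count the successes in $k$ independent trials with success probability $\beta$, or in $k$ draws without replacement from a population with success share at most $\beta$. Then $P(b\ge(\beta+x)k)\le e^{-2kx^2}$ for $x>0$ (Hoeffding, 1963).
- The Kullback–Leibler divergence $\mathrm{KL}$ satisfies the chain rule and the data-processing inequality.
- For any event $E$, we have $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. This is the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2).

### Proof of Theorem 1

Fix an attack and an equilibrium. An agent who is passive in all later rounds loses at most $\Delta$ from those rounds.

*Step 1: every challenge removes a misbehaving member.* A well-behaving delegate who proposes the good alternative and then stays passive has expected loss at most $c+\eta/3+\Delta\le1-2\eta/3$. After a bad proposal, her expected loss is at least $1-\eta/3$. So she proposes the good alternative.

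A well-behaving member who challenges a good proposal loses at least $1+\ell c$. By staying passive forever, she loses at most $1+\Delta$, which is less by (1). So she does not challenge.

Hence, almost surely, either the delegate or the removed challenger misbehaves.

Let $b$ be the initial number of misbehaving members, and let $G$ be the event that $b\le(1-\gamma)k/2=(\beta+\gamma/2)k$. At most $b$ well-behaving members are ever removed. On $G$, at least $k-2b\ge\gamma k$ of them therefore always remain. Moreover, $P(G^c)\le e^{-k\gamma^2/2}\le1/T$.

*Step 2: bad proposals are challenged.* Let $J_t$ be the event that there is a challenge in round $t$. Let $I_{i,t}$ be the event that a bad proposal is under review in round $t$ and $i$ is a well-behaving member other than the delegate.

The event $I_{i,t}$ is a union of information sets of $i$. At each of them, she can secure a loss of at most $\ell c+\Delta=1-\eta$ by challenging. Her equilibrium loss is at least the conditional probability that nobody challenges. Thus
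$$P(J_t\cap I_{i,t})\ge\eta\,P(I_{i,t}).$$
There are at most $k/2$ rounds with a challenge, and at most $k$ members in each. Summing gives
$$\sum_{i,t}P(I_{i,t})\le\frac{k^2}{2\eta}. \tag{2}$$

*Step 3: counting.* A bad proposal comes from a misbehaving delegate. On $G$, each reviewed bad proposal therefore makes at least $\gamma k$ of the events $I_{i,t}$ occur. The review lottery is independent of all that precedes it, including $G$. By (2),
$$\gamma k\cdot\frac{\eta}{3}\cdot E\big[\mathbf 1_G\cdot\#\{\text{bad proposals}\}\big]\le\frac{k^2}{2\eta}.$$
On $G$, a bad decision requires a bad proposal or a challenge. Therefore
$$F\le\frac{3k}{2\gamma\eta^2}+\frac k2+T\,P(G^c)\le\frac{2k}{\gamma\eta^2}+T\,P(G^c).$$
This proves the first bound. If $k=N$ and the attack has size at most $\beta N$, then $P(G^c)=0$, which proves the second. ∎

### Proof of Corollary 1

The rounds of one committee form a finite game with discount factor $\delta^R$ and at most $T$ rounds. Choose an equilibrium of each such game, and let the members ignore all other rounds. The $R$ plays are then independent. A member can neither affect the other committees nor learn anything about her own from them. Since losses add over rounds, the combined profile is an equilibrium.

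With independent types, the proof of Theorem 1 applies to a fixed committee. We sum its bound over the $R$ committees. ∎

### Proof of Theorem 2

*Existence.* Restrict behavior strategies to put probability at least $\epsilon$ on each action. At every information set, the conditional expected loss of each action, computed under $\sigma$ and its mirror attack, is then continuous in $\sigma$. Kakutani's theorem gives a profile that is optimal at each information set separately, subject to the restriction. By backward induction over an agent's own information sets, her strategy is optimal among all restricted continuation strategies.

Let $\epsilon\to0$ along a convergent subsequence. Conditional expected losses converge at information sets that have positive probability in the limit. So the limit is an equilibrium against its mirror attack.

Now fix any such equilibrium $\sigma$. All constants below depend only on $c,\beta,\delta$.

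*Step 1: two descriptions of the same play.* Draw independent uniform labels $z_1,\dots,z_T\in\{A,B\}$, and give each agent a sign $s_i\in\{+,-,0\}$. With sign $+$, she plays $\sigma_i$ as if the labels were the states. With sign $-$, she plays $\sigma_i$ as if the reversed labels were the states. With sign $0$, she never votes.

For $s\in\{+,-\}$, let $P_s$ be the law under which the signs are independent, equal $s$ with probability $1-\beta$, and take each other value with probability $\beta/2$. Each $P_s$ describes the equilibrium play, with the agents of sign $s$ being the well-behaving ones. Call round $t$ *marked* if its decision differs from $z_t$. Marked rounds are the bad rounds under $P_+$ and the good rounds under $P_-$.

We count the drawing of $z_t$ as the first stage of round $t$. A *history* consists of the labels and the public record so far. We consider only histories of positive probability, which are the same under both laws.

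Given a history, let $g_i(u)$ be the product of the probabilities of agent $i$'s past actions when her sign is $u$. The likelihood of the history factors over the agents. So the signs remain independent under $P_s$, with posteriors $p_i^s(u)\propto P_s(s_i=u)\,g_i(u)$. The two priors differ by a factor of at most $2/\beta$. With $\kappa=4/\beta^2$, we obtain
$$p_i^+(u)\le\kappa\,p_i^-(u),\qquad p_i^-(u)\le\kappa\,p_i^+(u). \tag{3}$$
Call an agent *new* if she has not yet voted, and *old* otherwise. For a new agent, $g_i(0)=1\ge g_i(\pm)$, so $p_i^s(0)\ge\beta/2$.

Let $\nu_{i,n}^s$ be the law of $i$'s action at stage $n$ under $P_s$, given the preceding history. An agent who does not move counts as passive. For $u\in\{+,-\}$, let $x_n^u$ be the conditional expected number, under $P_+$, of new agents of sign $u$ who vote at stage $n$. Let
$$y_n=\sum_{i\text{ old}}\mathrm{KL}(\nu_{i,n}^+\|\nu_{i,n}^-).$$
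The numbers $x_n^+,x_n^-,y_n$ are determined by the history before stage $n$.

*Step 2: first votes require marked rounds.* Let $h$ be the history before some stage of round $t$. Let $\tau$ be the first marked round among $t,\dots,T$, or $T$ if there is none. We claim that for $s\in\{+,-\}$,
$$E_s\Big[\sum_{n\text{ after }h,\text{ up to the end of round }\tau}x_n^s\;\Big|\;h\Big]\le K_1:=\frac{2\kappa}{\beta c^2(1-\delta)^3}. \tag{4}$$

Work under $P_s(\cdot\mid h)$ and write $p_i=p_i^s$. Let $m$ be the expected number of agents of sign $s$ who vote for the first time in the rest of round $t$. Let $D_t=\sum_{t'\ge t}\delta^{t'-t}\mathbf 1\{t'\text{ is marked}\}$. We first show that
$$m\le\frac{2}{\beta c^2}\,E_s[D_t^2\mid h]. \tag{5}$$

Draw in advance, independently of the signs, all future labels and chance moves, and a pure continuation plan for each agent and each sign. Play is then a function of the signs. For an agent $i$ who is new at $h$, let $V_i$ be the event that she would vote in the rest of round $t$ if her sign were set to $s$. This event does not depend on $s_i$, and $m=\sum_ip_i(s)P(V_i)$. Define
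$$Z_i=\mathbf 1_{V_i}\Big(\frac{p_i(s)}{p_i(0)}\mathbf 1\{s_i=0\}-\mathbf 1\{s_i=s\}\Big).$$
Then $E[Z_i]=0$ and
$$E[Z_i^2]=p_i(s)P(V_i)\Big(1+\frac{p_i(s)}{p_i(0)}\Big)\le\frac2\beta\,p_i(s)P(V_i).$$

These variables are orthogonal. Take $i\ne j$ and fix everything except $s_i$ and $s_j$. Only signs in $\{0,s\}$ contribute to $Z_iZ_j$. Along the play with $s_i=s_j=0$, let $a_i$ and $a_j$ be the first remaining stages of round $t$ at which their sign-$s$ plans call for a vote, or $\infty$ if there is none. Say $a_i\le a_j$. Before stage $a_i$, play in round $t$ is the same for all four pairs of signs. Hence $\mathbf 1_{V_i}=\mathbf 1\{a_i<\infty\}$ for both values of $s_j$. Since $V_j$ does not depend on $s_j$ either, averaging $Z_iZ_j$ over $s_j$ gives zero. It follows that $E[(\sum_iZ_i)^2]\le2m/\beta$.

Let $X$ be the discounted number of bad decisions from round $t$ on. An agent $i$ of sign $s$ can deviate as follows: if her plan calls for a first vote in the rest of round $t$, she stays passive forever instead. Outside $V_i$ nothing changes. On $V_i$, she acts like sign $0$ and saves at least $c$. If $p_i(s)>0$, equilibrium therefore requires
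$$E[\mathbf 1_{V_i}X\mid s_i=0]-E[\mathbf 1_{V_i}X\mid s_i=s]\ge c\,P(V_i).$$
So $E[Z_iX]\ge c\,p_i(s)P(V_i)$, which is also true if $p_i(s)=0$. The variable $X$ is either $D_t$ or a constant minus $D_t$. By the Cauchy–Schwarz inequality,
$$cm\le\Big|E\Big[D_t\sum_iZ_i\Big]\Big|\le\sqrt{E[D_t^2]\cdot2m/\beta}.$$
This proves (5).

Apply (5) at $h$ and at the start of each later round $t'\le\tau$. Whether $t'\le\tau$ is known at the start of round $t'$. For $t\le t'\le\tau$ we have $D_{t'}\le\delta^{\tau-t'}/(1-\delta)$, so $\sum_{t'=t}^{\tau}D_{t'}^2\le(1-\delta)^{-3}$. By (3), $x_n^s$ is at most $\kappa$ times the corresponding conditional expectation under $P_s$. This proves (4).

Two consequences follow. First, $x_n^-\le K_1$ at every stage. Second, applying (4) at the start of play and after every marked round gives
$$E_+\sum_nx_n^+\le K_1(F+1). \tag{6}$$

*Step 3: the information in one stage.* We claim that the divergence between the two conditional laws of stage $n$, in either direction, is at most
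$$2\kappa^2(x_n^++x_n^-+y_n). \tag{7}$$
Labels and chance moves contribute nothing. Actions are conditionally independent, so we may add over agents. By (3), the ratio of $\nu^+=\nu^+_{i,n}$ to $\nu^-=\nu^-_{i,n}$ lies in $[1/\kappa,\kappa]$ on their common support.

For a new agent, the sum of the two divergences is
$$\sum_a\big(\nu^+(a)-\nu^-(a)\big)\ln\frac{\nu^+(a)}{\nu^-(a)}\le2\ln\kappa\sum_{a\text{ a vote}}|\nu^+(a)-\nu^-(a)|\le2\kappa^2\,\nu^+(\text{vote}).$$
The probabilities $\nu^+(\text{vote})$ of the new agents add up to $x_n^++x_n^-$.

For an old agent, we use that $r-1-\ln r\le\kappa(r\ln r-r+1)$ for $r\ge1/\kappa$. Indeed, both sides and their first derivatives vanish at $r=1$, and their second derivatives satisfy $r^{-2}\le\kappa/r$. Taking $r=\nu^+/\nu^-$ and averaging under $\nu^-$ gives $\mathrm{KL}(\nu^-\|\nu^+)\le\kappa\,\mathrm{KL}(\nu^+\|\nu^-)$. This proves (7).

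Next we bound the total contribution of old agents. Let $d_i=\mathrm{KL}(p_i^+\|p_i^-)$. Given her sign, an agent's action has the same law under both measures. By the chain rule, the expected decrease of $d_i$ at stage $n$ under $P_+$ is $\mathrm{KL}(\nu_{i,n}^+\|\nu_{i,n}^-)$. Her expected total contribution to $\sum_ny_n$ is thus at most the expected value of $d_i$ just after her first vote, counted as zero if she never votes.

At that moment sign $0$ is excluded and $p_i^+(-)\le p_i^-(-)$, so $d_i\le p_i^+(+)\ln\kappa$. The expectation of $p_i^+(+)$ at that moment is the probability that she has sign $+$ and ever votes. Summing over the agents gives
$$E_+\sum_ny_n\le\ln\kappa\cdot E_+\sum_nx_n^+. \tag{8}$$

*Step 4: change of measure.* It remains to bound $E_+\sum_nx_n^-$, whereas (4) controls $x_n^-$ only under $P_-$. Cut the play into consecutive blocks. A block ends with the first stage at which one of the following holds, where sums run over the stages of the block up to and including this one:

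- (a) a marked round ends, or the play ends;
- (b) $\sum(x_n^++y_n)>1$;
- (c) $\sum x_n^->2K_1$.

Call the block *short* if (c) fails at its last stage. Condition on the history at the start of a block. By (4) and Markov's inequality, $P_-(\text{short})\ge1/2$.

Stop the history at the end of the block, except that we stop just before its last stage if (b) or (c) holds there. This is a stopping rule, because (b) and (c) are known before the stage is played. The stopped history determines whether the block is short. By (7) and the chain rule, the divergence of its law under $P_-$ from its law under $P_+$ is at most $K_2=2\kappa^2(2K_1+1)$. Data processing gives
$$K_2\ge\frac12\ln\frac1{P_+(\text{short})}-\ln2,\qquad\text{so}\qquad P_+(\text{short})\ge\zeta:=\tfrac14e^{-2K_2}.$$

Under $P_+$, the expected number of blocks is therefore at most $1/\zeta$ times the expected number of short blocks. A short block ends by (a) or (b). Every block has $\sum x_n^-\le3K_1$. Hence
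$$E_+\sum_nx_n^-\le\frac{3K_1}{\zeta}\Big(F+1+E_+\sum_n(x_n^++y_n)\Big).$$
Together with (6), (7) and (8), this gives a constant $K$ such that the laws of the complete history satisfy $\mathrm{KL}(P_+\|P_-)\le K(F+1)$.

*Step 5: conclusion.* Let $E$ be the event that at least $T/2$ rounds are marked. By Markov's inequality, $P_+(E)\le2F/T$ and $P_-(E^c)\le2F/T$. The Bretagnolle–Huber inequality yields
$$8F\,e^{K(F+1)}\ge T.$$
Since $T\ge2$, this implies $F\ge F_0$ for a constant $F_0>0$. Since $8F\le e^{8F}$, it also implies $\ln T\le(8+K+K/F_0)F$. ∎

### Proof of Theorem 3

Fix a mechanism and a profile $\sigma$. Suppose that a uniformly random set of $j$ agents never votes and the others follow $\sigma$. Let $\varepsilon_j$ be the probability of a bad decision and $v_j$ the expected number of ballots, both averaged over the rounds with weights proportional to $\delta^{t-1}$.

The decision that round $t$ would produce if nobody voted in it is independent of $\theta_t$. So the probability of a good decision is at most $1/2$ plus the probability that somebody votes. Hence $v_j\ge1/2-\varepsilon_j$.

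Consider the silent attack that draws $j$ with probability $\pi_j$ and then a uniformly random set of $j$ agents. In equilibrium, no well-behaving agent gains by never voting. We add these ex ante inequalities over all agents. Adding a uniformly random outsider to a uniformly random set of size $j$ gives a uniformly random set of size $j+1$. Therefore
$$\sum_j\pi_j(N-j)(\varepsilon_{j+1}-\varepsilon_j)\ge c\sum_j\pi_jv_j. \tag{9}$$

Let $r=e^{-\lambda/f}$, and let $w_0,\dots,w_f$ be proportional to $r^j$ with sum one. Choose $\pi_j$ proportional to $w_j/(N-j)$, and put $\bar\varepsilon=\sum_jw_j\varepsilon_j$. Since $v_j\ge0$, inequality (9) gives
$$\sum_{j=0}^fw_j(\varepsilon_{j+1}-\varepsilon_j)\ge\frac cN\sum_{j=0}^fw_jv_j\ge\frac cN\Big(\frac12-\bar\varepsilon\Big).$$

The left-hand side is at most $(1/r-1)\bar\varepsilon+w_f$. As $f\ge\lambda$, we have $1/r-1\le2\lambda/f$. The inequality of arithmetic and geometric means gives $\sum_{j=0}^fr^j\ge(f+1)r^{f/2}$, so $w_f\le e^{-\lambda/2}/f=c/(4N)$. Multiplying by $f$, we obtain
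$$\frac{c\beta}{4}\le(2\lambda+c\beta)\,\bar\varepsilon\le3\lambda\bar\varepsilon.$$
Finally, $N/2\le N-j\le N$ implies $\pi_j\ge w_j/2$. Thus
$$F\ge\sum_{t=1}^T\delta^{t-1}\sum_j\pi_j\varepsilon_j\ge\frac{c\beta}{24\lambda}\sum_{t=1}^T\delta^{t-1}.\qquad∎$$

### Proof of Theorem 4

*(i)* For each $j<f$, apply (9) with $\pi_j=1$. Together with $v_j\ge1/2-\varepsilon_j$, this gives
$$\frac12-\varepsilon_{j+1}\le\Big(1-\frac c{N-j}\Big)\Big(\frac12-\varepsilon_j\Big).$$
Since $\varepsilon_0\ge0$, induction yields $1/2-\varepsilon_f\le\rho/2$. The silent attack by $f$ uniformly random agents therefore has $F=T\varepsilon_f\ge(1-\rho)T/2$.

*(ii) The mechanism.* Let $L=\lceil\sqrt T\rceil$ and $M=N(f+3)L$, and let $T$ be so large that $T\ge NM$. Play consists of $\lfloor(T-NM)/L\rfloor$ epochs of $L$ rounds, followed by a closing phase. Define
$$q_N=1,\qquad q_{j-1}=q_j(1-c/j).$$
Then $q_j$ increases in $j$ and $q_{N-f}=\rho$. Since $c<1$, the ratio $q_j/j$ decreases in $j$.

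A *roster* initially contains all agents. In each round of an epoch with roster size $j$, at most one delegate is drawn, each roster member with probability $q_j/j$. The delegate decides for $A$ by staying passive and for $B$ by casting one ballot. If no delegate is drawn, $A$ is adopted.

At the end of an epoch, all $N$ agents may simultaneously report its list of states, using one ballot. If more than $N/2$ agents send the same list, we remove from the roster everyone who did not send that list or who, as a delegate, decided contrary to it.

Let $j$ be the final roster size. In each of the first $jM$ rounds of the closing phase, a delegate is drawn uniformly from all $N$ agents and decides. In the remaining rounds, $A$ is adopted.

The recommended strategy, *obedience*, is always to decide for the good alternative and to report truthfully.

*Performance.* Under obedience, the true list always has a majority. Hence no well-behaving agent is removed, and the roster size is at least $N-f$. Epoch rounds without a delegate cause at most $(1-\rho)T/2$ bad decisions in expectation. Each misbehaving agent decides badly in at most one epoch, which adds at most $fL$. The closing phase has at most $NM+L$ rounds. This gives the stated bound.

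*Incentives.* Fix a scripted attack and a well-behaving agent $i$. Since $\delta=1$, it suffices to show that no pure deviation lowers her ex ante loss. We condition on the adversary's random draws and on the history up to her first departure from obedience.

A departure in the closing phase raises her loss by at least $1-c$ and has no further effect. So suppose that the first departure occurs in an epoch. At least $N-f-1>N/2$ other agents always report truthfully. Hence $i$ is removed at the end of that epoch.

We couple the obedient play with the deviating play. Both use the same states, and the same delegates in the epoch of the departure. We show that in all later epochs the roster $S$ under obedience and the roster $S'$ under the deviation can be kept in the relation
$$S'\subseteq S\setminus\{i\}.$$
This holds at the end of the epoch of the departure. Suppose that it holds at the start of an epoch, with sizes $j'<j$. Since $q_{j'}/j'\ge q_j/j$, we can couple the draws so that a member of $S'$ who is drawn under obedience is also drawn under the deviation. The attack is scripted, so she then decides in the same way in both plays. Her reports are also the same. If she is removed under obedience, she is therefore removed under the deviation, and the relation persists.

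Consider a round of a later epoch. Under obedience, the expected loss of $i$ from the absence of a delegate and from her own ballot as a delegate is
$$\frac{1-q_j}{2}+\frac{c\,q_j}{2j}=\frac{1-q_{j-1}}{2}.$$
Under the deviation, her expected loss in this round is at least $(1-q_{j'})/2\ge(1-q_{j-1})/2$.

Her other losses under obedience, from the departure to the end of the epochs, are bounded as follows:

- at most $2L$ for decisions and delegate ballots in the epoch of the departure;
- at most $fL$ for bad decisions of misbehaving delegates;
- at most $T/L\le L$ for reports.

So the deviation gains at most $(f+3)L$ in expectation during the epochs.

Now let $j'<j$ be the final roster sizes. In the first $j'M$ closing rounds we use the same delegates in both plays, and obedience is no worse. In each of the next $(j-j')M\ge M$ rounds, the deviation has expected loss $1/2$, while obedience has expected loss at most
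$$\frac fN+\frac c{2N}\le\frac12-\frac1N.$$
The remaining rounds are the same in both plays. Hence the deviation loses at least $M/N=(f+3)L$ in the closing phase, and it is not profitable. ∎
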